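# The Necessity and the Price of Length Scaling in Average-Reward Learning with Options

Claude

*Autonomous unpublished manuscript*

## Abstract

The average-reward inter-option algorithms of Wan, Naik, and Sutton divide each update by the option's expected length. We ask how much of this scaling is needed and what it costs. With $N$ state-option pairs, the unscaled prediction algorithm is guaranteed to be stable only while the longest and shortest expected lengths are within a factor of $1+(\kappa+o(1))/N$, where $\kappa\approx 32.08$ is given by an elliptic integral. This threshold is sharp. We then show that dividing by the expected length is, up to a constant, the only scaling that is always stable, whichever linear reward-rate estimator is used. Its price is that planning looks ahead at most one primitive step per sweep, however long the options are. A planner that searches over the reward rate avoids this price.

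## 1 Introduction

Options let a reinforcement learning agent treat an extended course of action as a single decision (Sutton, Precup, & Singh 1999). One backup through an option can carry value across many time steps, and in the discounted formulation this is known to accelerate planning (Mann & Mannor 2014).

Wan, Naik, and Sutton (2021) brought options to the average-reward formulation. Following Schweitzer (1971), they divide each inter-option update by the expected length of the option, and they single this out as their main algorithmic contribution. They argue informally that the unscaled algorithm is unstable because a long sampled execution magnifies errors in the reward-rate estimate. Later convergence and finite-time results keep the scaling (Wan, Yu, & Sutton 2024, Yu, Wan, & Sutton 2025, Saha et al. 2026). Yet the scaling shrinks exactly the long backups that make options attractive. How far can it be relaxed, and what is lost by keeping it?

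Our first contribution is a sharp answer to how unequal the option lengths may be without scaling. The closest earlier work concerns Differential TD-learning with unequal visitation frequencies, whose mean dynamics have the same algebraic form as ours. Building on Bierkens and Ran (2014), Blaser, Wang, and Zhang (2026) gave sufficient conditions for stability that depend on the transition probabilities. Antrobius and Zhang (2026) found unstable examples. These can be reread as examples for the unscaled option algorithm, with length ratio 526 in the smallest case and above 22 in all. We show that the critical ratio is $1+(32.08\ldots+o(1))/N$. Divergence therefore needs no long executions: it occurs when every execution takes one or two steps. We also give a criterion, tight up to a constant factor, for each individual vector of lengths. The proofs extend Dmitriev and Dynkin's (1946) polygon argument from eigenvectors of Markov chains to their resolvents.

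Our second contribution shows that the instability cannot be repaired by a better linear estimator of the reward rate. Every scaling other than Schweitzer's fails on some problem, even if the estimator has arbitrary finite-dimensional memory and is designed with knowledge of the lengths.

Finally, we show that the scaled planner gains no lookahead from options. A planner assembled from classical ingredients does gain it, so the loss is not inherent in the average-reward formulation.

## 2 Problem Setting

Consider a finite MDP and a finite set $\mathcal O$ of Markov options with finite expected lengths. Let $\mathcal S$ be the set of states at which options start and end. The MDP may have further states that options only pass through. Let $N\doteq|\mathcal S||\mathcal O|$.

Executing $o$ from $s$ gives a total reward $\hat R$, a length $\hat L$, and a final state $S'$. The option model consists of the means $m^r(s,o)$ and $l(s,o)\ge1$ and the distribution $m^p(\cdot\mid s,o)$. We write $r(\mu)$ for the reward rate of a policy $\mu$ over options and $\mathbf 1$ for the all-one vector.

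**Assumption 1.** Every stationary policy over options induces a unichain Markov chain on $\mathcal S$.

Given positive weights $w$, we study the prediction update
$$
Q(s,o)\leftarrow Q(s,o)+\alpha\, w(s,o)\Big(\hat R-\hat L\bar R+\sum_{o'}\mu(o'\mid S')Q(S',o')-Q(s,o)\Big),\qquad \bar R=f^\top Q+b. \tag{1}
$$
The *Differential* estimator adds $\eta>0$ times each increment of $Q$ to $\bar R$, so it has $f=\eta\mathbf 1$. The *reference* estimator (Abounadi, Bertsekas, & Borkar 2001) has one entry of $f$ equal to $\eta$ and the others zero. The *unscaled* algorithm has $w=1$. The *scaled* algorithm has $w=1/l$, and its mean update is that of Wan et al. (2021) once their length estimates have converged.

We call $c(s,o)\doteq w(s,o)\,l(s,o)$ the *pace* of a pair. The scaled algorithm has equal paces. In the unscaled algorithm the paces are the expected lengths.

Let $W\doteq\mathrm{diag}(w)$ and $P((s,o),(s',o'))\doteq m^p(s'\mid s,o)\mu(o'\mid s')$. Then $G\doteq W(P-I)$ is a *generator*: its off-diagonal entries are nonnegative and its rows sum to zero. The mean dynamics of (1) are
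$$
\dot Q=Wm^r+GQ-c\bar R, \tag{2}
$$
with linear part $A\doteq G-cf^\top$. We call the algorithm *stable* if all eigenvalues of the linear part have negative real part, and *unstable* if one has positive real part. These notions determine the behavior of the sampled algorithm (see Appendix A.7).

**Proposition 1.** *Suppose that the $k$th update of each pair uses step size $\alpha/k$, that the choice of pairs to update does not depend on the estimates, and that each pair is updated with a fixed positive limiting frequency.*

1. *If the algorithm is stable, then almost surely $\bar R\to r(\mu)$ and $Q$ converges to a solution of $q=m^r-r(\mu)l+Pq$.*
2. *If it is unstable and the sampled lengths are bounded, then for all but countably many $\alpha$ and almost every initial $Q$, the iterates are almost surely unbounded.*

**Note:** Every irreducible stochastic matrix $P$ and every vector $l\ge\mathbf 1$ arise from an MDP with one action and one option. From state $j$, draw the next state of $\mathcal S$ from $P$. Draw a length in $\{\lfloor l_j\rfloor,\lceil l_j\rceil\}$ with mean $l_j$, and count it down through states at which the option does not terminate. A single stream of experience in this MDP visits pairs as Proposition 1 requires. All our unstable examples are such *one-option problems*. Prediction and control coincide on them, so they are also counterexamples for control.

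## 3 Stability Without Length Scaling

In this section, we determine how unequal the paces may be before some transition probabilities make the algorithm unstable. Define
$$
\kappa\doteq\max_{0\le p\le1}\;p\Big(\int_0^{2\pi}\sqrt{1+p\cos\varphi}\,d\varphi\Big)^2\approx32.08 .
$$

**Theorem 1 (Critical ratio).** *For every nonzero $f\ge0$, the algorithm is stable whenever*
$$c_{\max}/c_{\min}\le1+\pi^2/(N+79).$$
*Moreover, for every $\epsilon>0$ there is an $N_0$ such that the following hold for all $N\ge N_0$ and all $\eta>0$.*

1. *With the Differential estimator, the algorithm is stable whenever $c_{\max}/c_{\min}\le1+(\kappa-\epsilon)/N$.*
2. *With the Differential estimator, the unscaled algorithm is unstable on a one-option problem whose expected lengths are $1$ and $1+(\kappa+\epsilon)/N$.*
3. *With the reference estimator, the unscaled algorithm is unstable on a one-option problem whose expected lengths are $1$ and $1+(\pi^2+\epsilon)/N$.*

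The proof is in Appendix A.2. The critical ratio is thus $1+(\kappa+o(1))/N$ for the Differential estimator and $1+(\pi^2+o(1))/N$ for the reference estimator.

Intuitively, the instability is a resonance. When paces differ, an error in $\bar R$ is written unevenly into $Q$. On a cycle of states, this pattern travels around and disturbs $\bar R$ again. A cycle of $N$ states can lose as little as order $1/N$ of the pattern per turn, so an imbalance of that order sustains it.

The ratio describes the worst vector of lengths in a given range. For a particular vector, the deciding quantity is the coefficient of variation (see Appendix A.4).

**Theorem 2 (Criterion for given lengths).** *There is an absolute constant $C$ with the following property. Fix $l$, $w$, and $\eta$, use the Differential estimator, and let $\bar c$ and $\sigma$ be the mean and standard deviation of the $N$ paces.*

1. *If $\sigma/\bar c<1/(2N)$, the algorithm is stable on every problem with these lengths.*
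2. *If $\sigma/\bar c\ge C/N$, it is unstable on a one-option problem with these lengths.*

**Remark:** Differential TD-learning with a global step-size clock has mean dynamics (2), with $l=\mathbf 1$ and $w$ equal to the visitation frequencies. Theorem 2 therefore also determines, up to the constant, which frequencies make those dynamics stable for every target chain.

## 4 Uniqueness of the Stable Scaling

One might hope to keep a milder scaling, such as $1/\sqrt l$, by estimating the reward rate more carefully. We now allow any *linear estimator*, with memory $y$ of any finite dimension and mean dynamics
$$
\dot y=Ey+BQ,\qquad \bar R=f^\top Q+g^\top y+b. \tag{3}
$$
The real coefficients may depend on $N$, $l$, and $w$, but not on the transition probabilities. The expected TD errors equal $W^{-1}\dot Q$, so a linear term in them in $\dot y$ can be absorbed by a change of variables. Hence (3) covers momentum, exponential averaging, and pair-specific reward-rate step sizes of either sign. Stability now refers to the joint system (2)–(3).

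The estimator's transfer function is $F(\lambda)\doteq f^\top+g^\top(\lambda I-E)^{-1}B$. We call the estimator *degenerate* if $F(\lambda)\to0$ as $\lambda\to0$. A degenerate estimator cannot converge to the solution both when all primitive rewards are 0 and when all are 1 (see Appendix A.3).

**Theorem 3 (No linear estimator replaces scaling).** *There is an absolute constant $C$ with the following property. Suppose that half of the $N$ pairs have pace $c_1$, the other half have pace $c_2>c_1$, and $N\ge Cc_2/(c_2-c_1)$. Then for every nondegenerate linear estimator, the algorithm is unstable on a one-option problem with these lengths.*

The proof is in Appendix A.3. Now consider any rule that sets $w$ as a function of $l$. Unless $w(l)\,l$ is constant, two lengths have different paces and Theorem 3 applies. If it is constant, Theorem 1 applies. So $w(l)\propto1/l$ is the only rule for which some nondegenerate linear estimator is stable on all problems.

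**Remark:** For a fixed problem, the Differential estimator is stable once $\eta$ is small enough (Bierkens & Ran 2014). Our results show that no such $\eta$ can be chosen from $N$ and the lengths alone.

## 5 The Price of Scaling in Planning

We now turn to control with a known option model and primitive rewards in $[0,1]$. Let $\mathrm{sp}(v)\doteq\max v-\min v$ and $V_k(s)\doteq\max_oQ_k(s,o)$. A sweep of the scaled planner updates every pair by
$$
Q_{k+1}(s,o)\doteq Q_k(s,o)+\frac{\alpha}{l(s,o)}\Big(m^r(s,o)-l(s,o)\bar R_k+\sum_{s'}m^p(s'\mid s,o)V_k(s')-Q_k(s,o)\Big). \tag{4}
$$

**Theorem 4 (Lookahead of the scaled planner).** *Let $Q_0=0$ and $0<\alpha\le1$, and let the $\bar R_k$ be arbitrary. Up to a constant common to all pairs, $Q_k(s,o)$ is the expected total reward of a behavior that starts at $s$ and lasts exactly $\alpha k$ primitive steps in expectation. Consequently, every solution $v_*$ of the optimality equation satisfies*
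$$\mathrm{sp}(V_k-v_*)\ge\mathrm{sp}(v_*)-\alpha k.$$
*If $\mathcal O$ contains the primitive actions, these solutions, and hence the bound, do not depend on the other options.*

The proof is in Appendix A.5. To recover the lookahead, we drop the scaling and hold the reward rate fixed for several sweeps. Define
$$
T_{\bar r}V(s)\doteq\max_o\Big(m^r(s,o)-\bar r\,l(s,o)+\sum_{s'}m^p(s'\mid s,o)V(s')\Big).
$$
To *test* $\bar r$, start from $V_0=0$ and compute $V_j=\max\{0,T_{\bar r}V_{j-1}\}$ for $j=1,\dots,k$. The test succeeds if $T_{\bar r}V_{k-1}\ge0$ in every state, and it then yields a policy attaining the maxima in $T_{\bar r}V_{k-1}$. The *search planner* runs $n$ tests by bisection on $[0,1]$, moving up after each success. It returns the policy of the last successful test, or any policy if there was none.

**Theorem 5 (Lookahead of the search planner).** *For a stationary policy $\mu$, let $v_\mu$ be its differential value function. Let $t_k(\mu)$ be the expected total length of its first $k$ options, minimized over starting states. After $nk$ sweeps, the search planner returns a policy whose reward rate is at least*
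$$
\sup_\mu\Big(r(\mu)-\frac{\mathrm{sp}(v_\mu)}{t_k(\mu)}\Big)-2^{-n}.
$$

The proof is in Appendix A.6. Searching over the rate is classical (Lawler 1976; see Uribe Muriel, Lozano, & Anderson 2015 for semi-MDPs), and Brim et al. (2011) combine it with a truncated iteration. What matters here is the dependence on $t_k$. Anchored value iteration (Lee & Ryu 2025), applied after Schweitzer's transformation, guarantees error $O(\mathrm{sp}(v_*)/k)$ regardless of the lengths. At a logarithmic cost, Theorem 5 replaces $k$ by the primitive time that $k$ options cover.

**Example.** At a home state, `stay` gives reward $1/2$ and remains there. The action `go` starts a forced loop of $4M$ steps back to home, with reward 1 on the first $M$ steps and 0 afterward. Besides the primitive actions, one option always selects `stay` and terminates, with probability $1/M$, only on arriving at home.

For $1\le k\le M$, induction along the loop shows that `go` has the largest possible value $\alpha k$ at home, ignoring the common constant. The other two options have value at most $\alpha(k-1/2)$. The scaled planner therefore prefers `go` for $M$ sweeps. Any policy choosing `go` at home spends at most $M$ expected steps there per loop, so its rate is at most $0.3$.

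The policy that always uses the long option has rate $1/2$, span $3M/2$, and $t_k\ge kM$. With $k=15$ and $n=4$, Theorem 5 guarantees a rate above $0.3$. The search planner thus finds an optimal policy in 60 sweeps for every $M$.

## 6 Conclusions, Limitations, and Future Work

We showed that length scaling is essentially forced in inter-option algorithms with a linear reward-rate estimator, and we found the sharp tolerance for departing from it. We also showed that this scaling limits planning to one primitive step of lookahead per sweep.

Our instability results hold for both prediction and control. Our stability results are global only for prediction. For control they give local stability when the optimal option is unique in every state, because the mean dynamics near the solution are then those of evaluating the optimal policy. We do not know the critical ratio for global convergence in control.

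The unstable examples are worst cases that mix slowly, and we have not measured how often the instability arises in practice. Theorem 4 concerns values and does not prevent options from improving exploration or early greedy choices. Finally, the search planner uses expected updates, and a sample-based version with the same guarantee remains to be developed.

## A Proofs

The first subsection develops three lemmas used throughout. The remaining subsections prove the results of the main text. We call the $N$ indices of $G$ states.

### A.1 The Resolvent Polygon

By Gershgorin's theorem, the nonzero eigenvalues of a generator $G$ have negative real part. So for $\lambda\ne0$ with $\operatorname{Re}\lambda\ge0$, the vector $z(\lambda)\doteq\lambda(\lambda I-G)^{-1}c$ is the unique solution of
$$
Gz=\lambda(z-c). \tag{5}
$$
It is linear in $c$ and equals $\mathbf 1$ when $c=\mathbf 1$. We view its entries as points in the plane, with inner product $\langle x,y\rangle\doteq\operatorname{Re}(x\bar y)$.

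The first lemma is the eigenvalue-crossing argument used by Bierkens and Ran (2014) and by Antrobius and Zhang (2026).

**Lemma A.1.** *Let $G$ be unichain, $c>0$, and $f\ge0$ nonzero. If $\operatorname{Re}f^\top z(i\tau)>0$ for all $\tau>0$, then $A$ is stable.*

*Proof.* Let $d$ be the stationary distribution of $G$, and let $A_t\doteq G-tcf^\top$. For small $t>0$, the simple zero eigenvalue of $G$ moves to $-t(d^\top c)(f^\top\mathbf 1)+o(t)$, so $A_t$ is stable. By continuity, it suffices to exclude eigenvalues on the imaginary axis for all $t>0$.

If $A_tx=0$, multiplying by $d^\top$ gives $f^\top x=0$. Then $Gx=0$, so $x$ is constant and therefore zero. If $A_tx=i\tau x$ with $\tau>0$ and $x\ne0$, then $x=-t(f^\top x)(i\tau I-G)^{-1}c$. Hence $f^\top x\neq0$ and $f^\top z(i\tau)=-i\tau/t$, contrary to the hypothesis. Negative $\tau$ follows by conjugation. ∎

**Lemma A.2 (Polygon inequality).** *Let $c$ be any real vector, let $\tau>0$, and let $K$ be the convex hull of the entries of $z=z(i\tau)$. Then $K$ meets the real interval $[c_{\min},c_{\max}]$.*

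*Suppose $K$ is not a point. List its vertices $v_k$ counterclockwise, treating a segment as a polygon with two edges. Let $\Delta_k\doteq v_{k+1}-v_k$, and let $\gamma_k$ be the entry of $c$ at a state located at $v_k$. Then, for every real $t$,*
$$
\langle v_k,\Delta_k\rangle\ge\gamma_k\operatorname{Re}\Delta_k
\qquad\text{and}\qquad
\sum_k|\Delta_k|^2\le2\sum_k(t-\gamma_k)\operatorname{Re}\Delta_k. \tag{6}
$$

*Proof.* Multiplying (5) by a stationary distribution $d$ gives $d^\top z=d^\top c$, which proves the first claim.

All points lie weakly to the left of each directed edge, so $\langle z_j-v_k,i\Delta_k\rangle\ge0$ for all $j$. By (5), $i\tau(v_k-\gamma_k)$ is a nonnegative combination of the vectors $z_j-v_k$. Therefore $\langle v_k-\gamma_k,\Delta_k\rangle\ge0$. For the second inequality, sum $|v_{k+1}|^2-|v_k|^2=2\langle v_k,\Delta_k\rangle+|\Delta_k|^2$ around the polygon and use $\sum_k\Delta_k=0$. ∎

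We will also use that $K$ has at most $N$ edges, and that $\sum_k|\operatorname{Re}\Delta_k|$ is twice its horizontal width.

**Lemma A.3 (Cycles).** *Let $\theta_0,\dots,\theta_{m-1}>0$ sum to $2\pi$. Put $\Theta\doteq\sum_j\theta_j^2$ and $\varphi_j\doteq\sum_{k<j}\theta_k$. Let $(Gx)_j=(x_{j+1}-x_j)/\theta_j$, with indices modulo $m$, and let $c_j=c^\circ+u_j$. As $\Theta\to0$,*
$$
z_j(i+\zeta\Theta)=c^\circ+\frac{ie^{i\varphi_j}\sum_k\theta_ku_ke^{-i\varphi_k}+O(\sqrt\Theta)\sum_k\theta_k|u_k|}{(2\pi\zeta+\frac12)\Theta}.
$$
*The implied constant depends only on a compact subset of $\{\operatorname{Re}\zeta>0\}$ containing $\zeta$.*

*Proof.* By linearity, take $c^\circ=0$. With $\lambda=i+\zeta\Theta$, equation (5) reads $z_j=(\lambda\theta_ju_j+z_{j+1})/(1+\lambda\theta_j)$. Going once around the cycle gives
$$
\Big(1-\prod_{n=0}^{m-1}(1+\lambda\theta_n)^{-1}\Big)z_j=\sum_{k=j}^{j+m-1}\lambda\theta_ku_k\prod_{n=j}^k(1+\lambda\theta_n)^{-1}.
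$$
We have $\theta_n\le\sqrt\Theta$ and $\log(1+\lambda\theta)=\lambda\theta-\lambda^2\theta^2/2+O(\theta^3)$. Hence each product on the right is $e^{-i(\varphi_k-\varphi_j)}+O(\sqrt\Theta)$. The product on the left is $\exp(-2\pi i-(2\pi\zeta+\frac12)\Theta+O(\Theta^{3/2}))$. Dividing gives the claim. ∎

### A.2 Theorem 1

Let $I_\pm(p)\doteq\int_0^{2\pi}(1+p\cos\varphi)^{\pm1/2}d\varphi$. Since $2pI_+'=I_+-I_-$, the derivative of $pI_+^2$ is $I_+(2I_+-I_-)$. This is positive at $p=0$ and tends to $-\infty$ as $p\to1$. So the maximum is attained at some $p\in(0,1)$, which we now fix. It satisfies
$$
I_-=2I_+,\qquad\kappa=pI_+^2. \tag{7}
$$

**Stability.** If the paces are equal, then $z=c$ and Lemma A.1 applies. Otherwise write $c=c_{\rm mid}\mathbf 1+\frac12(c_{\max}-c_{\min})u$, where $c_{\rm mid}$ is the midpoint of the range and $u\in[-1,1]^N$. Fix $\tau>0$. Let $z'$ solve (5) for $u$ at $\lambda=i\tau$, so that
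$$
z(i\tau)=c_{\rm mid}\mathbf 1+\tfrac12(c_{\max}-c_{\min})z'. \tag{8}
$$
Apply Lemma A.2 to $z'$, and let $\rho\doteq\max_j|z'_j|$. Taking $t=0$ in (6) gives
$$
\sum_k|\Delta_k|^2\le2\sum_k|\operatorname{Re}\Delta_k|\le8\rho. \tag{9}
$$

We first show that $K$ is nearly a disc. By (6), the derivative of $|v_k+t\Delta_k|^2$ in $t\in[0,1]$ is at least $-2|\operatorname{Re}\Delta_k|$. Walking around the boundary from a vertex of modulus $\rho$, we find that every boundary point $x$ has $|x|^2\ge\rho^2-8\rho$.

Suppose $\rho\ge9$. The open disc of radius $\sqrt{\rho^2-8\rho}$ about the origin avoids the boundary of $K$. It also meets $K$, because $K$ meets $[-1,1]$. So it lies inside $K$. Thus $K$ lies between the discs of radii $\rho-8$ and $\rho$.

The perimeter of $K$ is therefore at least $2\pi(\rho-8)$. By Cauchy–Schwarz and (9), its square is at most $8N\rho$. Hence $\rho\le2N/\pi^2+16$, which also holds when $\rho<9$. By (8),
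$$\operatorname{Re}z_j(i\tau)\ge c_{\rm mid}-(c_{\max}-c_{\min})(N+8\pi^2)/\pi^2 .$$
Since $8\pi^2<79$, Lemma A.1 gives the first claim of the theorem.

For item 1, let $X\doteq-\sum_j\operatorname{Re}z'_j$. We claim that $X\le(2+o(1))N^2/\kappa$, uniformly in $G$, $u$, and $\tau$. If $\rho\le\sqrt N$, then $X\le N^{3/2}$ and we are done.

Otherwise define $a(x)\doteq1+p\operatorname{Re}x/\rho$, which is at least $1-p>0$ on $K$. Every edge has length at most $\sqrt{8\rho}=o(\rho)$, and the perimeter is at most $2\pi\rho$. So $\sum_k|\Delta_k|\sqrt{a(v_k)}$ is within $o(\rho)$ of the integral of $\sqrt a$ along the boundary. At polar angle $\varphi$ on the boundary, $a=1+p\cos\varphi+O(1/\rho)$, and arc length is at least $(\rho-8)\,d\varphi$. The sum is therefore at least $\rho(I_+-o(1))$. Cauchy–Schwarz and (9) give
$$
\rho^2(I_+^2-o(1))\le\sum_k|\Delta_k|^2\sum_{j=1}^Na(z'_j)\le8\rho N-8pX .
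$$
Maximizing the resulting quadratic in $\rho$ yields $8pX\le16N^2/(I_+^2-o(1))$, which is the claim. By (8),
$$
\frac1N\operatorname{Re}\mathbf 1^\top z(i\tau)\ge c_{\rm mid}-(c_{\max}-c_{\min})\frac{(1+o(1))N}{\kappa}.
$$
Under the hypothesis of item 1, this is positive for large $N$. Lemma A.1 then applies for every $\eta$.

**Instability.** Let $\psi$ be a positive, continuous, even probability density on the circle. Use Lemma A.3 with $m=N$ and angles defined by $\int_0^{\varphi_j}\psi=j/N$. Then $N\Theta\to J\doteq\int_0^{2\pi}d\varphi/\psi(\varphi)$.

For a constant $x>0$, let $c_j=l_j=1+x/N$ when $\varphi_j<\pi$, and let $c_j=l_j=1$ otherwise. Since $i\int_0^\pi e^{-i\varphi}d\varphi=2$, the lemma gives, locally uniformly on $\operatorname{Re}\zeta>0$,
$$
\frac{f^\top z(i+\zeta\Theta)}{f^\top\mathbf 1}\longrightarrow1-\frac{2x\beta}{(2\pi\zeta+\frac12)J},\qquad\text{where }\beta\doteq-\lim_{N\to\infty}\frac{\sum_jf_je^{i\varphi_j}}{f^\top\mathbf 1}.
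$$
When $\beta>0$, the limit has a simple zero at a positive $\zeta$ provided that $x>J/(4\beta)$. We choose $\psi$ as follows.

- For the Differential estimator, take $\psi=(1+p\cos\varphi)^{-1/2}/I_-$. By (7), $J=2I_+^2$ and $p\beta=1-I_+/I_-=\frac12$. So $J/(4\beta)=\kappa$, and we take $x=\kappa+\epsilon$.
- For the reference estimator, take $\psi$ uniform and place the reference state at $j=\lfloor N/2\rfloor$. Then $J=4\pi^2$ and $\beta=1$. So $J/(4\beta)=\pi^2$, and we take $x=\pi^2+\epsilon$.

Choose $0<\omega\le\min\{\min_j\theta_j,\ f^\top\mathbf 1/N\}$. Then $P\doteq I+\omega G$ is stochastic and irreducible. Adding $\omega\lambda/f^\top\mathbf 1$, with $\lambda=i+\zeta\Theta$, does not change the limit above, uniformly in $\eta$. By Rouché's theorem, for all large $N$ there is a $\lambda$ with $\operatorname{Re}\lambda>0$ and $f^\top z(\lambda)=-\omega\lambda$. By (5),
$$
(P-I-cf^\top)z=\omega\lambda(z-c)+\omega\lambda c=\omega\lambda z .
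$$
Since $z\ne0$, the algorithm is unstable. ∎

### A.3 Theorem 3

We first justify excluding degenerate estimators. Suppose that, from one initial condition, (2)–(3) converge to a solution both when all primitive rewards are 0 and when all are 1. The difference of the two trajectories starts at zero, has bounded $Q$, and has $\bar R\to1$. Its Laplace transforms satisfy $\mathcal L\bar R=F\,\mathcal LQ$, by analytic continuation throughout $\operatorname{Re}\lambda>0$. As $\lambda\downarrow0$, we have $\lambda\mathcal L\bar R\to1$ while $\lambda\mathcal LQ$ stays bounded. So $F(\lambda)$ cannot tend to zero.

A nondegenerate $F$ is rational with real coefficients. Hence $F(\lambda)=\lambda^\nu(h^\top+O(\lambda))$ near zero, for an integer $\nu\le0$ and a real vector $h\ne0$.

**Lemma A.4.** *Let $\mathcal C$ be a set of states with $\sum_{j\in\mathcal C}|h_j|\le\|h\|_1/10$. Suppose there are a generator on $\mathcal C$, a $\lambda$ with $\operatorname{Re}\lambda>0$, and a $\rho>0$ such that the hull of $\{z_j(\lambda):j\in\mathcal C\}$ lies between the closed discs of radii $\rho/2$ and $2\rho$ about the origin. Then the algorithm is unstable for some stochastic $P$ with positive entries.*

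*Proof.* We can give each $j\notin\mathcal C$ any value $z_j$ with $|z_j|\le\rho/4$ while preserving (5). Indeed, choose a rate $\gamma_j$ with $|\lambda|(\rho/4+c_j)/\gamma_j\le\rho/4$. Then $z_j+\lambda(z_j-c_j)/\gamma_j$ is a convex combination of the points of $\mathcal C$. Let $j$ jump into $\mathcal C$ at rate $\gamma_j$ with these weights. This gives $(Gz)_j=\lambda(z_j-c_j)$, and the entries of $G$ are bounded independently of the chosen values.

For $j\notin\mathcal C$, start with
$$
z_j=-\operatorname{sign}(h_j)\frac{\sum_{k\in\mathcal C}h_kz_k}{\sum_{k\notin\mathcal C}|h_k|}.
$$
Then $|z_j|\le2\rho/9<\rho/4$ and $h^\top z=0$. For small $\omega>0$, the equation $F(\omega\lambda)z=-\omega\lambda$ has the form $(h+O(\omega))^\top z=O(\omega)$. We can satisfy it by moving one $z_j$, with $j\notin\mathcal C$ and $h_j\ne0$, by $O(\omega)$.

For small $\omega$, the matrix $P\doteq I+\omega W^{-1}G$ is stochastic. By (5), the pair $Q=z$, $y=(\omega\lambda I-E)^{-1}Bz$ is an eigenvector of the linear part of (2)–(3) for this $P$, with eigenvalue $\omega\lambda$. An eigenvalue with positive real part persists when $P$ is perturbed slightly to have positive entries. ∎

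To prove the theorem, let $m\doteq2\lfloor N/20\rfloor$. Form $\mathcal C$ from the $m/2$ states with smallest $|h_j|$ in each of the two pace classes. These carry at most a tenth of $\|h\|_1$. Arrange them in a cycle with $\theta_j=2\pi/m$, placing those of pace $c_2$ first. Lemma A.3 with $\zeta=1$ gives, as $m\to\infty$,
$$
z_j=c_1+\rho\,(e^{i\varphi_j}+o(1)),\qquad\rho=\frac{2(c_2-c_1)m}{4\pi^2(2\pi+\frac12)}.
$$
If $C$ is large enough, then $m$ is large and $\rho\ge100c_1$. Each $z_j$ is then within $\rho/10$ of $\rho e^{i\varphi_j}$, and consecutive angles are close. So Lemma A.4 applies. ∎

### A.4 Theorem 2

For item 1, take $t=\bar c$ in (6). Distinct vertices belong to distinct states, so Cauchy–Schwarz gives $\sum_k|\Delta_k|^2\le4N\sigma^2$. The perimeter of $K$ is thus at most $2N\sigma$, and its width is at most $N\sigma$. Also, $K$ contains a real point that is at least $c_{\min}\ge\bar c-\sqrt N\sigma$. Hence $\operatorname{Re}z_j\ge\bar c-2N\sigma>0$ for all $j$, and Lemma A.1 applies.

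For item 2, positivity of the paces gives $\sigma/\bar c\le\sqrt N$, so a large $C$ forces a large $N$. Sort the paces as $c_1\ge\dots\ge c_N$. The median $c^\circ\doteq c_{\lceil N/2\rceil}$ is at most $2\bar c$. Put
$$
k\doteq\lfloor N/60\rfloor,\qquad d_j\doteq c_j-c_{N+1-j},\qquad \bar d^{\,2}\doteq\frac1k\sum_{j\le k}d_j^2 .
$$
The $d_j$ are nonnegative and nonincreasing for $j\le N/2$. Moreover, $N\sigma^2\le\sum_j(c_j-c^\circ)^2\le\sum_{j\le N/2}d_j^2$. It follows that $\bar d\ge\sigma$.

Build a cycle of $6k\le N/10$ states as follows.

- States $1,\dots,k$ fill the arc $[\pi/3,2\pi/3)$, with $\theta_j$ proportional to $d_j+\bar d$.
- States $k+1,\dots,3k$ fill the rest of $[0,\pi)$, with equal $\theta_j$.
- For $j\le3k$, state $N+1-j$ is placed opposite state $j$, with the same $\theta_j$.

Since $k\bar d\le\sum_{j\le k}(d_j+\bar d)\le2k\bar d$, we have $\Theta=O(1/N)$ and $S\doteq\sum_{j\le k}\theta_jd_j\ge\pi\bar d/6\ge\sigma/2$. Monotonicity of the $d_j$ gives $\sum_{j\le3k}\theta_jd_j\le3S$. With $u\doteq c-c^\circ\mathbf 1$, sums over the cycle therefore satisfy
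$$
\sum_j\theta_j|u_j|\le3S,\qquad\Big|\sum_j\theta_ju_je^{-i\varphi_j}\Big|\ge\sum_{j\le3k}\theta_jd_j\sin\varphi_j\ge S/2 .
$$
Lemma A.3 with $\zeta=1$ now gives $z_j=c^\circ+\rho(e^{i(\varphi_j+\varphi^\circ)}+o(1))$ for some phase $\varphi^\circ$. Here $\rho$ is at least a positive absolute constant times $N\sigma$. For large $C$ we have $\rho\ge100c^\circ$, and the angular gaps are $O(N^{-1/2})$. So Lemma A.4 applies with $h=\eta\mathbf 1$. ∎

### A.5 Theorem 4

Let $U_k\doteq Q_k+\alpha\sum_{j<k}\bar R_j\mathbf 1$. Writing $l=l(s,o)$, equation (4) becomes
$$
U_{k+1}(s,o)=\Big(1-\frac\alpha l\Big)U_k(s,o)+\frac\alpha l\Big(m^r(s,o)+\sum_{s'}m^p(s'\mid s,o)\max_{o'}U_k(s',o')\Big).
$$
For $k=0$, use the behavior that stops at once. For $k+1$, with probability $1-\alpha/l$ use the stage-$k$ behavior of $(s,o)$. Otherwise execute $o$, and then use the stage-$k$ behavior of a greedy pair at the final state. The expected reward is $U_{k+1}(s,o)$. By induction, the expected duration is
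$$(1-\alpha/l)\alpha k+(\alpha/l)(l+\alpha k)=\alpha(k+1).$$
Hence $0\le U_k\le\alpha k$ and $\mathrm{sp}(V_k)\le\alpha k$, which gives the bound.

For the last claim, fix $(\bar r,v)$ and define the gap of $(s,o)$ as $v(s)-\mathbb E[\hat R-\bar r\hat L+v(S')]$. The optimality equation says that the smallest gap in each state is zero. By telescoping, an option's gap is the expected sum of the primitive gaps along its execution. So when all primitive gaps are nonnegative, an option's gap is at least the smallest primitive gap at its starting state. The equations with and without the additional options therefore have the same solutions. ∎

### A.6 Theorem 5

The sequence $V_j$ is nondecreasing, because $V_1\ge V_0$ and $T_{\bar r}$ is monotone. If the test succeeds, then $T_{\bar r}V_{k-1}=V_k\ge V_{k-1}$. Averaging this inequality under the stationary distribution of the maximizing policy shows that its reward rate is at least $\bar r$.

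Now fix $\mu$, and let $P_\mu$ be its transition matrix on $\mathcal S$. For $\bar r\le r(\mu)$, monotonicity and the evaluation equation of $\mu$ give
$$
T_{\bar r}V_{k-1}\ge T_{\bar r}^k0\ge(r(\mu)-\bar r)\,t_k(\mu)\mathbf 1+v_\mu-P_\mu^kv_\mu .
$$
So every $\bar r\le r(\mu)-\mathrm{sp}(v_\mu)/t_k(\mu)$ passes the test. The upper end of the final interval is either 1 or a failed rate, so it is at least this threshold. The lower end is $2^{-n}$ smaller, and it is either 0 or the last successful rate. ∎

### A.7 Proposition 1

For item 1 we use Theorem 2.1 of Yu, Wan, and Sutton (2025). With our step sizes and update frequencies, it gives almost sure convergence to a globally asymptotically stable equilibrium of the mean dynamics under three conditions:

- the mean field is Lipschitz;
- its scaling limit at infinity has the origin as a globally asymptotically stable equilibrium;
- the noise is a martingale difference with conditional second moment $O(1+\|Q\|^2)$.

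All of these hold, because (2) is affine with stable $A$ and option lengths in a finite MDP have geometric tails. At the equilibrium, $Q=m^r-\bar R\,l+PQ$, which forces $\bar R=r(\mu)$.

For item 2, consider two runs with the same samples and the same $b$. After $n$ iterations they differ by $\Phi_n(Q_0-Q_0')$, where $\Phi_0=I$ and $\Phi_{n+1}=(I+D_nA_n)\Phi_n$. Here $D_n$ is the diagonal matrix of step sizes, with zeros at pairs not updated. The sampled matrix $A_n$ takes finitely many values and has conditional mean $A$. The matrices $D_nA_n/\alpha$ range over a fixed countable set. So for all but countably many $\alpha$, every $\Phi_n$ is invertible.

Let $a_n\doteq\operatorname{tr}(D_n)/N$. Then $a_n\to0$ and $\sum_na_n=\infty$. Each diagonal entry of $\sum_{k\le n}D_k$ equals $\alpha\log n$ plus a convergent term, so $\sum_n(D_n-a_nI)$ converges. The martingale $\sum_nD_n(A_n-A)$ is bounded in $L^2$ and also converges. Thus, almost surely,
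$$T_n\doteq\sum_{k\ge n}(D_kA_k-a_kA)\to0 .$$
The matrices $\Psi_n\doteq(I+T_n)\Phi_n$ are eventually invertible and satisfy
$$
\Psi_{n+1}=(I+T_n+a_nA+T_{n+1}D_nA_n)\Phi_n=\big(I+a_n(A+o(1))\big)\Psi_n .
$$

Choose $\gamma>0$ below the largest real part of an eigenvalue of $A$ and different from all such real parts. Solve Lyapunov equations on the stable and unstable subspaces of $A-\gamma I$. This gives a symmetric matrix $H$, with a positive eigenvalue, such that $A^\top H+HA-2\gamma H$ is positive definite. For all large $n$, every sequence $x_n=\Psi_nx$ then satisfies
$$
x_{n+1}^\top Hx_{n+1}\ge(1+2\gamma a_n)\,x_n^\top Hx_n .
$$
By invertibility, some $x$ makes this quadratic form positive at such an $n$. The form then tends to infinity, so $\Phi_n$ is unbounded.

On almost every sample path, the initial values with bounded iterates therefore lie in a proper affine subspace. Fubini's theorem completes the proof. ∎
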